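# Convergence and Divergence of the Sensitivity Series in Wasserstein and Adapted Wasserstein Distributionally Robust Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauldubois [15] expands the worst-case value over a Wasserstein, adapted Wasserstein or martingale ball to an arbitrary finite order in the radius. We ask whether the resulting power series converges. We work with quadratic cost and a reference law with all moments. For the classical ball, the series converges for every smooth loss if and only if the reference law has a density with a bounded holomorphic extension to a complex cone. A Lipschitz gradient is then enough for the value to be analytic. For the adapted ball, no random walk or autoregression has this property. In every Gaussian model there are entire losses with bounded Hessian whose adapted series diverges with Gevrey order $1/2$, and no loss with Lipschitz gradient does worse. The martingale constraint restores convergence, and we characterise the random walks for which it does so.

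**2020 Mathematics Subject Classification:** 49Q22, 90C31, 41A60, 91G70.

## 1 Introduction

Let $g$ be a functional of a probability measure, such as a price or an expected loss, and let $\mu$ be a reference model. Distributionally robust optimisation (DRO) measures model risk by the largest value $G(r)$ of $g$ on a ball of radius $r$ around $\mu$. Dual formulas for transport balls are due to Blanchet & Murthy [3] and, in the dynamic case, to Jiang [9]. They become explicit for special losses, see Kuhn et al. [11] and Wu, Li & Mao [17]. In general one expands $G$ at $r=0$.

For divergence balls, such expansions were developed by Lam [12] and He & Lam [8]. For transport balls, the first coefficient was found by Bartl, Drapeau, Obłój & Wiesel [1] in the classical case, by Bartl & Wiesel [2] in the adapted case, and by Jiang & Obłój [10] and Sauldubois & Touzi [16] under a martingale constraint. Further terms appear in the work of Fiechtner & Blanchet [7] on regret and of Lin et al. [14] on projection tests. The closest work is that of Sauldubois [15]. It constructs the expansion of order $n$ from $n$ derivatives of the functional, under concavity and non-degeneracy conditions.

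These results fix the order and let the radius vanish. Here we fix the radius and let the order grow:

> *Does the sensitivity series converge, and is its sum the worst-case value?*

To our knowledge this question has not been considered. Since each order in [15] uses one more derivative, one might expect the answer to depend on analyticity of the loss. We show that analyticity of the loss is neither necessary nor sufficient.

For the classical ball, Proposition 3.1 gives a condition on the model alone. If it holds, the value is analytic for all losses with Lipschitz gradient. If it fails, the series diverges for a generic smooth loss. For the adapted ball, Proposition 3.4 exhibits entire losses whose coefficients grow like the moments of the first coordinate, and Proposition 3.5 shows that this rate is the worst possible in Gaussian models. Proposition 3.6 gives a necessary and sufficient condition in the martingale case.

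The convergence proofs integrate over the end point of the optimal displacement, as is done for Steiner formulas by Colesanti & Hug [6]. The divergence proofs use two classical ways of passing from convergence along lines to joint convergence: by category, as in Bochnak & Siciak [4], and by polynomial inequalities, as in Lelong [13]. No result of [15] is used.

Section 2 fixes the notation and Section 3 states the results. Section 4 works out the Gaussian case. All proofs are in Section 5.

## 2 Notations and definitions

We write $\langle x\rangle:=1+|x|$ and $\nu(f):=\int f\,d\nu$. The coefficient of $t^n$ in a series $R$ is $[t^n]R$. Positive constants $c,C$ may change from line to line. **Throughout, $X\sim\mu$ has finite moments of all orders.**

We consider three balls $B_{\mathbf d}(r)$, indexed by $\mathbf d\in\{\mathrm W,\mathrm{ad},\mathrm M\}$.

- On $\mathbb R^d$, $B_{\mathrm W}(r)$ is the set of $\nu$ with $\inf\mathbb E|Y-X|^2\le r^2$, the infimum running over couplings $(X,Y)$ of $\mu$ and $\nu$.
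- On $\mathbb R\times\mathbb R$, $B_{\mathrm{ad}}(r)$ is defined in the same way with *bi-causal* couplings: $Y_1$ is independent of $X_2$ given $X_1$, and $X_1$ is independent of $Y_2$ given $Y_1$.
- $B_{\mathrm M}(r)$ is the set of martingale laws in $B_{\mathrm{ad}}(r)$.

Set $G_{\mathbf d}(r):=\sup_{\nu\in B_{\mathbf d}(r)}g(\nu)$. The corresponding spaces of displacements are $\mathbb H_{\mathrm W}:=\mathbb L^2(\mu;\mathbb R^d)$ and
$$
\mathbb H_{\mathrm{ad}}:=\{T\in\mathbb L^2(\mu;\mathbb R^2):T_1=T_1(X_1)\},\qquad
\mathbb H_{\mathrm M}:=\{T\in\mathbb H_{\mathrm{ad}}:\mathbb E[T_2|X_1]=T_1\}.
$$
The orthogonal projection onto $\mathbb H_{\mathbf d}$ is $\Pi_{\mathbf d}$. We drop the index $\mathbf d$ when it is clear.

Let $\mathcal F$ be the space of $C^1$ functions with Lipschitz gradient. Let $\mathcal F^\infty$ be the Fréchet space of smooth functions for which all the norms
$$
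\|f\|_k:=|f(0)|+|\nabla f(0)|+\sum_{j=2}^k\sup|D^jf|,\qquad k\ge2,
$$
are finite. A *loss* $f$ is identified with the functional $g(\nu)=\nu(f)$.

**Definition 2.1.** The series $\sum G_nr^n$ is the *sensitivity series* of $G$ if $G(r)=\sum_{j\le n}G_jr^j+o(r^n)$ as $r\searrow0$, for every $n$. We call $G$ *analytic* if this series exists and converges to $G$ on some interval $[0,r_0)$.

A sequence $(c_n)$, or its power series, is *of class* $\gamma\ge0$ if $|c_n|\le C^{n+1}n!^\gamma$ for some $C$. Its *order* is the infimum of these $\gamma$, possibly $+\infty$. A series *converges* if it is of class $0$ and *diverges* otherwise.

**Definition 2.2.** A law on $\mathbb R^d$ is *sectorial* if it has a density which, for some $\delta>0$, extends to a bounded holomorphic function on
$$
\{x+h:\ x\in\mathbb R^d,\ h\in\mathbb C^d,\ |h|<\delta\langle x\rangle\}.
$$

Non-degenerate Gaussian laws, their finite mixtures and the logistic law are sectorial. Compactly supported laws, the Laplace law and the lognormal law are not. Neither is the entire density proportional to $(2+\cos x^3)e^{-x^2}$.

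## 3 Main results

**Assumption $\mathrm A_{\mathbf d}$.** We have $g(\nu)=F(\nu(\mathbf f))$, where $\mathbf f=(f_1,\dots,f_N)\in\mathcal F^N$ and $F$ is real-analytic near $\mu(\mathbf f)$. With $\delta_mg:=\nabla F(\mu(\mathbf f))\cdot\mathbf f$, the first-order sensitivity
$$
\varsigma:=\|\Pi_{\mathbf d}\nabla\delta_mg\|_{\mathbb L^2(\mu)}
$$
is positive.

A loss satisfying this assumption is called *non-degenerate*. Nonlinear $F$ cover variances, correlations and Sharpe ratios. No concavity is assumed.

### 3.1 The Wasserstein ball

**Proposition 3.1.**

(i) *Let $\mu$ be sectorial, with density $\rho$. Then $G_{\mathrm W}$ is analytic for every $g$ satisfying $\mathrm A_{\mathrm W}$. For a non-degenerate loss $f\in\mathcal F$, the function*
$$
R(t):=\int|\nabla f(y)|^2\,\rho\big(y-t\nabla f(y)\big)\det\big(I-tD^2f(y)\big)\,dy
$$
*is holomorphic near $0$, and*
$$
G_2=\frac{R'(0)}{4R(0)},\qquad G_{n+1}=\frac{1}{1-n^2}\,[t^n]\,R^{(1-n)/2}\quad(n\ne1).\tag{3.1}
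$$

(ii) *Let $\mu$ not be sectorial. Then the sensitivity series exists for every non-degenerate $f\in\mathcal F^\infty$, and it diverges for all $f$ outside a meagre subset of $\mathcal F^\infty$.*

**Remark 3.2.** Part (i) does not come from summing the transport maps $T^1,T^2,\dots$ of [15]. On the line, the optimal displacement solves $T=tf'(x+T)$ for a multiplier $t$, that is, $t=T/f'(x+T)$. Where $f'(x)\neq0$, the series of $T$ therefore converges only if the Taylor series of $f$ at $x$ does. The value is analytic regardless.

**Remark 3.3.** For losses, the analyticity in (i) extends to the $p$-Wasserstein ball, $1<p<\infty$. Suppose that $v:=|\nabla f|^{p'-2}\nabla f$ is Lipschitz and non-zero, where $p'=p/(p-1)$. For small $t>0$, the function $y\mapsto f(y)-|y-x|^p/(pt^{p-1})$ tends to $-\infty$, and its only critical point solves $y=x+tv(y)$. In the notation (5.5) below, this gives
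$$
G(r(t))=\int f\rho_{tv},\qquad r(t)=t\Big(\int|v|^p\rho_{tv}\Big)^{1/p}.
$$
Both functions are analytic in $t$, and $r'(0)>0$.

### 3.2 The adapted Wasserstein ball

**Assumption B.** We have $X_2=\beta X_1+Z$, where $\beta\in\mathbb R$ and $Z$ is centred and independent of $X_1$.

This covers random walks and, after a translation, every Gaussian law on $\mathbb R\times\mathbb R$. Fix $\omega\ne0$ with $\mathbb E[e^{i\omega Z}]\ne0$. For $\theta\in\mathbb R^4$, define the entire loss
$$
f_\theta(x):=\tfrac12\theta_1x_1^2+\theta_2x_1z+\theta_3\cos\omega z+\theta_4\sin\omega z,\qquad z:=x_2-\beta x_1.\tag{3.2}
$$

**Proposition 3.4.** *Let Assumption B hold.*

(i) *For Lebesgue-almost every $\theta$, the loss (3.2) is non-degenerate and $G_{\mathrm{ad}}$ has a sensitivity series. This series converges if and only if $X_1$ is bounded. Its order equals the order of the sequence $(\mathbb E|X_1|^n)_n$.*

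(ii) *Whatever the laws of $X_1$ and $Z$, some non-degenerate $f\in\mathcal F^\infty$ has a divergent adapted sensitivity series.*

The next result limits this divergence.

**Proposition 3.5.** *Let Assumption B hold, with $X_1$ and $Z$ sectorial.*

(i) *If $g$ satisfies $\mathrm A_{\mathrm{ad}}$ and $f_1,\dots,f_N$ are Lipschitz, then $G_{\mathrm{ad}}$ is analytic.*

(ii) *If $X_1$ is Gaussian, then for every non-degenerate $f\in\mathcal F$ the sensitivity series of $G_{\mathrm{ad}}$ exists and $|G_n|\le C^{n+1}\sqrt{n!}$.*

### 3.3 Martingale case

**Proposition 3.6.** *Let Assumption B hold with $\beta=1$ and $\mathbb P(Z\ne0)>0$.*

(i) *If $X_1$ and $Z$ are sectorial, then $G_{\mathrm M}$ is analytic for every $g$ satisfying $\mathrm A_{\mathrm M}$.*

(ii) *Otherwise, some non-degenerate $f\in\mathcal F^\infty$ has a divergent martingale sensitivity series.*

**Remark 3.7.** We do not identify the exceptional null set in Proposition 3.4. Dynamic models outside Assumption B, and the divergence statements for $p\ne2$, are not treated.

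## 4 Illustration: Gaussian models

Let $\mu$ be standard normal on the line, with Hermite polynomials $\mathrm{He}_n$. Identity (5.9) below, applied to $(y-x)^2$, gives
$$
R(t)=\sum_{n\ge0}R_nt^n,\qquad R_n=\frac{2\,\mathbb E\big[f'(X)^{n+2}\,\mathrm{He}_n(X)\big]}{(n+2)\,n!}.
$$
Thus every sensitivity is computed from $f'$ alone. For instance,
$$
G_1=\sqrt{R_0},\qquad G_2=\frac{R_1}{4R_0},\qquad G_3=\frac{4R_0R_2-3R_1^2}{24R_0^{5/2}}.
$$
Gaussian integration by parts gives $G_2=\mathbb E[f''f'^2]/(2\mathbb E[f'^2])$, which agrees with [15]. The formulas apply to the Huber loss, which is not $C^2$.

Now take the Bachelier model, where $X_1$ and $X_2-X_1$ are independent standard normal variables. For non-degenerate losses, the three series behave as follows.

| Ball | Lipschitz $f\in\mathcal F$ | General $f\in\mathcal F$ |
|---|---|---|
| Wasserstein | converges to $G$ | converges to $G$ |
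| Adapted | converges to $G$ | of class $1/2$, may diverge |
| Adapted, martingale | converges to $G$ | converges to $G$ |

For almost every loss (3.2), the adapted coefficients satisfy
$$
\limsup_{n\to\infty}\frac{\log|G_n|}{n\log n}=\frac12 .
$$
The adapted ball lies between the other two, and it is the only one whose series diverges.

## 5 Proofs

Assumption B is in force when $\mathbf d=\mathrm{ad}$, and with $\beta=1$ when $\mathbf d=\mathrm M$.

### 5.1 Reduction to a penalised problem

For $f\in\mathcal F$ with $L:=\mathrm{Lip}(\nabla f)<1$, define
$$
\Psi_{\mathbf d}(f):=\max_{T\in\mathbb H_{\mathbf d}}\mathbb E\big[f(X+T)-\tfrac12|T|^2\big].
$$
The objective is strongly concave. Its maximiser is the unique solution of the contractive equation
$$
T=\Pi\nabla f(X+T).\tag{5.1}
$$
The following lemma is a form of the usual duality [3, 9].

**Lemma 5.1.** *Let $L$ be small enough. Then $\nu(f)\le\Psi(f)+r^2/2$ for all $\nu\in B(r)$, and the law of $X+T$ belongs to $B(\|T\|_{\mathbb L^2})$. In the two dynamic cases, $x\mapsto x+T_1(x)$ is an increasing homeomorphism and $|T_1(x)|\le C(|\nabla f(0)|+L)\langle x\rangle$.*

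**Proof.** Let $(X,Y)$ be a coupling allowed in the definition of the ball, and set $\bar T:=\mathbb E[Y-X|X]$. In the dynamic cases, causality makes $\bar T_1$ a function of $X_1$. If $Y$ is a martingale, reverse causality gives $\mathbb E[Y_2-Y_1|X_1,Y_1]=0$. Hence $\bar T\in\mathbb H$ in all three cases. By Jensen's inequality, $\mathbb E[f(Y)-\frac12|Y-X|^2]\le\Psi(f)$, which proves the first claim.

The second claim is clear for $\mathbf d=\mathrm W$. In the dynamic cases, condition (5.1) on $X_1=x$. It becomes
$$
T^x=\Pi_0\nabla f\big((x,\beta x+Z)+T^x\big),
$$
where $\Pi_0$ is an orthogonal projection on square-integrable functions of $Z$ and does not depend on $x$. This yields the growth bound, and also
$$
\|T^x-T^{x'}\|_{\mathbb L^2}\le \frac{L\sqrt{1+\beta^2}}{1-L}\,|x-x'|.
$$
So $T_1$ is $\frac12$-Lipschitz for small $L$. Then $X_1$ and $X_1+T_1$ generate the same $\sigma$-field. The coupling $(X,X+T)$ is therefore bi-causal, and $X+T$ is a martingale when $T\in\mathbb H_{\mathrm M}$. $\square$

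Given $\mathbf f\in\mathcal F^N$ and small $\theta\in\mathbb R^N$, put $f_\theta:=\theta\cdot\mathbf f$ and $\psi(\theta):=\Psi(f_\theta)$. Let $T_\theta$ be the maximiser and $Y_\theta:=X+T_\theta$. By (5.1), $T_\theta$ is continuous in $\theta$ and $T_\theta=\Pi\nabla f_\theta(X)+O(|\theta|^2)$ in $\mathbb L^2$. The function $\psi$ is convex and has the continuous subgradient $\mathbb E\mathbf f(Y_\theta)$. It is therefore $C^1$, with
$$
\nabla\psi(\theta)=\mathbb E\,\mathbf f(Y_\theta),\qquad \tfrac12\|T_\theta\|_{\mathbb L^2}^2=\theta\cdot\nabla\psi(\theta)-\psi(\theta).\tag{5.2}
$$

**Lemma 5.2.** *Under $\mathrm A_{\mathbf d}$, if $\psi$ is real-analytic near $0$, then $G$ is analytic.*

**Proof.** By the implicit function theorem, $\theta=t\nabla F(\nabla\psi(\theta))$ has an analytic solution $\theta(t)$ with $\theta(0)=0$. For $t\geq 0$, set $z_t:=\nabla\psi(\theta(t))$ and $r(t):=\|T_{\theta(t)}\|_{\mathbb L^2}$. By (5.2), $r(t)^2$ is analytic, and it is equivalent to $\varsigma^2t^2$. So $r(t)$ has an analytic inverse near $0$. It remains to show that
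$$
G(r(t))=F(z_t)\quad\text{for small }t>0.\tag{5.3}
$$
Lemma 5.1 gives $G(r(t))\ge F(z_t)$. Conversely, let $\nu\in B(r(t))$ and $z:=\nu(\mathbf f)$. Then $|z-z_t|=O(t)$ uniformly in $\nu$. By Lemma 5.1 and (5.2), there is $K>0$ such that, for small $\eta$,
$$
(\theta+\eta)\cdot(z-z_t)\le\psi(\theta+\eta)-\psi(\theta)-\eta\cdot z_t\le\tfrac K2|\eta|^2 .
$$
Choosing $\eta=(z-z_t)/K$ gives $t\nabla F(z_t)\cdot(z-z_t)\le-|z-z_t|^2/(2K)$. Hence
$$
F(z)-F(z_t)\le\Big(C-\frac1{2Kt}\Big)|z-z_t|^2\le0. \qquad\square
$$

**Lemma 5.3.** *Let $f\in\mathcal F$ be non-degenerate. Suppose that $\psi(t)=\Psi(tf)$ has an asymptotic expansion $\sum\Psi_n(f)t^n$ as $t\searrow0$. Then the sensitivity series exists and satisfies (3.1) with*
$$
R=2\sum_{n\ge2}(n-1)\Psi_n(f)t^{n-2}.
$$
*It is of class $\gamma$ if and only if $(\Psi_n(f))_n$ is.*

**Proof.** Since $\psi$ is convex, $\psi'(t)$ lies between the difference quotients with steps $\pm t^k$. As $k$ is arbitrary, the expansion of $\psi$ can be differentiated term by term. Lemma 5.1 and (5.2) give
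$$
G(r(t))=\psi'(t),\qquad r(t)^2:=2\big(t\psi'(t)-\psi(t)\big).
$$
The function $r(t)$ is continuous and equivalent to $\varsigma t$. Inverting its expansion gives an expansion of $G$ to all orders.

As formal series, $r=t\sqrt R$ and $rr'=t\psi''$, so $G'(r)=r/t=\sqrt{R(t)}$. Lagrange's inversion formula, applied to $t=rR(t)^{-1/2}$, gives (3.1). Applied to $r=tG'(r)$, it gives
$$
[t^n]R=\tfrac2{n+2}\,[r^n]\,(G')^{n+2}.\tag{5.4}
$$
Finally, let $H=1+\sum_{j\ge1} h_jt^j$ with $|h_j|\le C^jj!^\gamma$. Since $\prod n_i!\le(\sum n_i)!$, for real $\alpha$ we have
$$
\big|[t^n]H^\alpha\big|\le n!^\gamma\,[t^n]\Big(1-\frac{Ct}{1-Ct}\Big)^{-|\alpha|}\le n!^\gamma\,2^{|\alpha|}(3C)^n .
$$
So (3.1) and (5.4) transfer class $\gamma$ in both directions. $\square$

If $\varsigma=0$, then $T=0$ solves (5.1) and $\Psi(tf)$ is linear in $t$. A loss for which $\sum\Psi_n(f)t^n$ diverges is thus automatically non-degenerate.

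### 5.2 Proof of Proposition 3.1

**Step (i): decay in the cone.** Let $\rho$ be sectorial, with $\delta<1/2$. We claim that
$$
\rho^*(x):=\sup\{|\rho(x+h)|:\ h\in\mathbb C^d,\ |h|<\delta\langle x\rangle/8\}
$$
decays faster than every power of $\langle x\rangle$.

The functions $u_x(h):=\rho(x+\delta\langle x\rangle h)$ are uniformly bounded on the complex unit ball, hence uniformly Lipschitz on $|h|\le3/4$. Their integrals over the real unit ball are $O(\langle x\rangle^{-k})$ for every $k$, because $\mu$ has all moments. So $\varepsilon_x:=\sup\{|u_x(h)|:h\in\mathbb R^d,\ |h|\le1/2\}$ also decays faster than every power.

Let $h=a+ib$ with $|h|<1/8$. Apply the two-constants theorem to $\zeta\mapsto u_x(a+2\zeta b)$ on the upper half of the unit disc, at $\zeta=i/2$. It gives $|u_x(h)|\le C\varepsilon_x^\alpha$ with an absolute constant $\alpha>0$. This proves the claim.

**Step (ii): proof of (i).** For a Lipschitz map $\xi:\mathbb R^d\to\mathbb C^d$ with $\|\xi\|:=|\xi(0)|+\mathrm{Lip}(\xi)<\delta/8$, define almost everywhere
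$$
\rho_\xi(y):=\rho\big(y-\xi(y)\big)\det\big(I-D\xi(y)\big),\qquad\text{so that}\quad|\rho_\xi|\le C\rho^*.\tag{5.5}
$$
If $\xi$ is real, then $\mathrm{id}-\xi$ is bi-Lipschitz and $\rho_\xi$ is the density of the solution $Y$ of $Y=X+\xi(Y)$. By (5.1),
$$
\psi(\theta)=\int\big(f_\theta-\tfrac12\nabla f_\theta\cdot\nabla f_\theta\big)\,\rho_{\nabla f_\theta}\,dy .
$$
The integrand is holomorphic for $\theta$ in a fixed complex ball and is dominated by $C\langle y\rangle^2\rho^*(y)$. So $\psi$ is analytic and Lemma 5.2 applies. For a single loss, $\|T_t\|_{\mathbb L^2}^2/t^2=\int|\nabla f|^2\rho_{t\nabla f}$, and (3.1) follows from Lemma 5.3.

**Step (iii): uniform bounds by category.** Now let $\mu$ be arbitrary and $\mathbf f\in(\mathcal F^\infty)^N$. Differentiate the pointwise equation $T=\nabla f_\theta(x+T)$. Each $\theta$-derivative of $T$ is bounded by a power of $\langle x\rangle$, uniformly for small $\theta$. Hence $\psi$ is smooth near $0$, and the sensitivity series exists by Lemma 5.3.

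Moreover, $\Psi_n(f)$ is the expectation of a universal homogeneous polynomial of degree $n$ in $f(X),\dots,D^nf(X)$. It is therefore the diagonal of a continuous symmetric $n$-linear form on $\mathcal F^\infty$, which we also denote by $\Psi_n$.

Suppose that $\sum\Psi_n(f)t^n$ converges for a non-meagre set of $f$. Then one of the closed sets $\{f:|\Psi_n(f)|\le M^n\text{ for all }n\ge1\}$, $M\in\mathbb N$, contains a set $\{\|f-f_0\|_k\le\varepsilon\}$. Use the polarisation identity
$$
2^nn!\,\Psi_n(\phi_1,\dots,\phi_n)=\sum_{\sigma\in\{\pm1\}^n}\sigma_1\cdots\sigma_n\,\Psi_n\Big(f_0+\sum_j\sigma_j\phi_j\Big)
$$
with $\|\phi_j\|_k=\varepsilon/n$. By homogeneity, for all $\phi_j$,
$$
|\Psi_n(\phi_1,\dots,\phi_n)|\le(eM/\varepsilon)^n\prod_j\|\phi_j\|_k.\tag{5.6}
$$

Call a family of random vectors $(Y_\theta)$ *tame* if there are $k$, $C$ and a complex ball around $0$ with the following property. For every $\phi\in\mathcal F^\infty$, the Taylor series at $0$ of $\theta\mapsto\mathbb E\phi(Y_\theta)$ converges on that ball, with sum bounded by $C\|\phi\|_k$. We do not require the sum to equal the function. Tameness is preserved by smooth local changes of parameters that fix $0$ and have convergent Taylor series.

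By (5.2) applied to $(\mathbf f,\phi)$, the Taylor term of degree $n$ of $\mathbb E\phi(Y_\theta)$ is $(n+1)\Psi_{n+1}(f_\theta,\dots,f_\theta,\phi)$. So (5.6) shows that the optimisers of every finite family $\mathbf f$ are tame.

For the losses $\frac12x\cdot Ax+a\cdot x$, the optimiser is $(I-A)^{-1}(X+a)$. After a change of parameters, we conclude that
$$
(X+SX+b),\quad S\text{ symmetric},\ b\in\mathbb R^d,\quad\text{is tame.}\tag{5.7}
$$

**Step (iv): (5.7) implies that $\mu$ is sectorial.** Let $\hat\mu(\eta):=\mathbb Ee^{i\eta\cdot X}$. Apply (5.7) to $\phi=e^{i\eta\cdot x}$ with $\eta\ne0$. The expectation is $\hat\mu(\eta+S\eta)e^{i\eta\cdot b}$, and $\|\phi\|_k\le C\langle\eta\rangle^k$. Evaluate the sum of its Taylor series at $b=-ic\eta/|\eta|$. We find that the Taylor series of $S\mapsto\hat\mu(\eta+S\eta)$ converges for $|S|<c$ to a function $H_\eta$ satisfying
$$
|H_\eta(S)|\le C\langle\eta\rangle^ke^{-c|\eta|}.
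$$

For real $x\ne0$ and complex $h$, the symmetric matrix
$$
S(x,h):=\frac{hx^\top+xh^\top}{|x|^2}-\frac{(h\cdot x)\,xx^\top}{|x|^4}
$$
is linear in $h$, maps $x$ to $h$, and has norm at most $3|h|/|x|$. Cauchy's inequalities in the direction $S(\eta,h)$ give $|\partial_h^n\hat\mu(\eta)|\le Cn!(C|h|/|\eta|)^n$ for all $\eta\ne0$ and real $h$. By Taylor's formula with remainder, $H_\eta(S)=\hat\mu(\eta+S\eta)$ for real $S$ in a ball independent of $\eta$.

In particular, $\hat\mu$ is integrable and $\mu$ has a continuous density $\rho$. For small real $(S,b)$, Fourier inversion gives
$$
\rho\big((I+S)^{-1}(x+b)\big)=\frac{\det(I+S)}{(2\pi)^d}\int e^{-i(x+b)\cdot\eta}H_\eta(S)\,d\eta .
$$
The right-hand side is holomorphic and bounded for $(S,b)$ in a complex ball, uniformly in $x\in\mathbb R^d$. After a change of parameters, $(S,b)\mapsto\rho(x+Sx+b)$ has such an extension too.

Take $(S,b)=(0,h)$ if $|x|\le1$, and $(S,b)=(S(x,h),0)$ otherwise. Then $\rho$ extends, with a uniform bound, to each complex ball of real centre $x$ and radius $\delta\langle x\rangle$. If two such balls meet, their intersection is convex and contains an open subset of $\mathbb R^d$, so the extensions agree. Thus $\mu$ is sectorial. By contraposition and Lemma 5.3, this proves (ii). $\square$

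### 5.3 Proof of Proposition 3.4

**Step (i): an exact formula.** For $|s|\sup|\phi''|<1$, set
$$
Q_s\phi(x):=\phi(y)-\tfrac s2\phi'(y)^2,\qquad\text{where }y=x+s\phi'(y).
$$
For $s>0$ this equals $\max_y[\phi(y)-(y-x)^2/(2s)]$. Direct differentiation gives $\partial_sQ_s\phi=\frac12(\partial_xQ_s\phi)^2$. For small $\theta$, put
$$
a:=\theta_2,\qquad D:=1+2a\beta-a^2-\theta_1,
$$
$$
\chi(z):=\theta_3\cos\omega z+\theta_4\sin\omega z,\qquad V(x):=\mathbb E[Q_1\chi(x+Z)].
$$
Fix $X_1=x$ and $T_1=w$, and let $y=x+w$. Completing the square gives
$$
\max_{T_2}\Big[f_\theta(y,X_2+T_2)-\tfrac12T_2^2\Big]=\tfrac12(\theta_1+a^2)y^2+ay(Z-\beta w)+Q_1\chi(Z-\beta w+ay).
$$
Average over $Z$ and subtract $w^2/2$. It remains to maximise, over $w$,
$$
\tfrac12(\theta_1+a^2)x^2+(1+a\beta-D)xw-\tfrac12Dw^2+V\big(ax+(a-\beta)w\big).
$$
Completing the square again yields
$$
\psi(\theta)=q(a,D)\,\mathbb EX_1^2+\mathbb E\big[Q_sV(mX_1)\big],\tag{5.8}
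$$
where $q$ is rational and regular at $(a,D)=(0,1)$, and
$$
s=\frac{(a-\beta)^2}D,\qquad m=\beta+\frac{(a-\beta)(1+a\beta)}D.
$$
At $\theta=0$ we have $s=\beta^2$ and $m=0$.

**Step (ii): upper bound.** By contraction, $Q_1\chi(x)$ is holomorphic and $O(|\theta_3|+|\theta_4|)$ for small complex $(\theta_3,\theta_4)$ and $|\mathrm{Im}\,x|<1$. The same is true of $V$. A second contraction shows that $Q_sV(x)$ is jointly holomorphic and bounded for $|s|<\beta^2+1$, $|\mathrm{Im}\,x|<1/2$ and small $(\theta_3,\theta_4)$.

It follows that $\psi$ is smooth near $0$. Along the line $t\theta$, the integrand $Q_sV(mx)$ is holomorphic and bounded for $|t|<c/\langle x\rangle$. Cauchy's inequalities give
$$
|\Psi_n(f_\theta)|\le C^{n+1}\,\mathbb E\langle X_1\rangle^n .
$$
The degenerate $\theta$ form a proper subspace, since $\sin\omega Z$ and $\cos\omega Z$ cannot both vanish. For all other $\theta$, Lemma 5.3 gives the existence of the series, its convergence when $X_1$ is bounded, and the upper bound on its order.

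**Step (iii): some Taylor coefficients of $\psi$.** In the Taylor series of $Q_sV$, substitute $(\theta_3,\theta_4)=(\zeta,i\zeta)$, so that $\chi=\zeta e^{i\omega z}$. By induction on $k$, the equation for $\partial_sQ_s$ shows that the coefficient of $\zeta^k$ in $Q_1\chi$ is a multiple of $e^{ik\omega x}$. The same then holds for $V$ and for $Q_sV$. Thus
$$
Q_sV(x)=\sum_{k\ge1}P_k(s)\,\zeta^ke^{ik\omega x},\qquad P_1=\mathbb Ee^{i\omega Z},\qquad P_k'=-\frac{\omega^2}2\sum_{j+l=k}jl\,P_jP_l .
$$
So $P_k$ is a polynomial of degree $k-1$. Its leading coefficient is $p_k=(-\omega^2)^{k-1}P_1^k\ell_k$, where $\ell_1=1$ and
$$
(k-1)\ell_k=\tfrac12\sum_{j+l=k}jl\,\ell_j\ell_l\ge\tfrac12(k-1)\ell_{k-1}.
$$
Hence $|p_k|\ge c^k$. By (5.8), the coefficient of $\zeta^k$ in the Taylor series of $\psi$ is, for $k\ge1$, the formal series
$$
P_k(s)\sum_{j\ge0}\frac{(ik\omega m)^j}{j!}\,\mathbb EX_1^j .
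$$

We now replace $(\theta_1,\theta_2)$ by local analytic coordinates $(m,u)$.

- If $\beta\ne0$, take $u:=s-\beta^2$. The Jacobian of $(a,D)\mapsto(m,s)$ at $(0,1)$ is $\beta^2(1+\beta^2)\ne0$.
- If $\beta=0$, take $u:=D-1$. Then $m=a/D$ and $s=m^2(1+u)$.

The monomial $\zeta^ku^{k-1}m^j$ in the first case, and $\zeta^ku^{k-1}m^{j+2k-2}$ in the second, has degree at most $j+4k$. Its coefficient is
$$
p_k\,\frac{(ik\omega)^j}{j!}\,\mathbb EX_1^j .
$$

**Step (iv): lower bound.** Suppose that $(\Psi_n(f_\theta))_n$ is of class $\gamma$ for a set of $\theta$ of positive measure. Then $|\Psi_n(f_\theta)|\le C^{n+1}n!^\gamma$ holds with a single $C$ on a bounded set $E$ of positive measure.

We use the Remez inequality of Brudnyi & Ganzburg [5]: for a convex body $K\subset\mathbb R^d$, a measurable $E\subset K$ and a real polynomial $P$ of degree at most $n$,
$$
\sup_K|P|\le\big(4d|K|/|E|\big)^n\sup_E|P|.
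$$
Take for $K$ a centred cube containing $E$. The coefficients of $P$ are then at most $C^{n}\sup_K|P|$. Now $\theta\mapsto\Psi_n(f_\theta)$ is the Taylor term of degree $n$ of $\psi$. So all Taylor coefficients of $\psi$ of degree $n$ are bounded by $C^{n+1}n!^\gamma$.

This bound survives the convergent substitutions of Step (iii), by majorants, because new coefficients of degree $n$ involve only old ones of degree at most $n$. Therefore
$$
\frac{k^j}{j!}\,\big|\mathbb EX_1^j\big|\le C^{j+k}(j+4k)!^\gamma\qquad\text{for all }j,k\ge1 .
$$
Fix $\varepsilon>0$, and take $j$ even and $k=\lceil\varepsilon j\rceil$. Then $k^j/j!\ge\varepsilon^j$, so
$$
\mathbb E|X_1|^j\le C_\varepsilon^{\,j}\,j!^{\gamma(1+4\varepsilon)} .
$$
Odd $j$ follow by the Cauchy–Schwarz inequality. The moment sequence thus has order at most $\gamma$, and $X_1$ is bounded if $\gamma=0$. Applying this to each rational $\gamma\ge0$, and using Lemma 5.3, proves (i).

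**Step (v): proof of (ii).** If $X_1$ is unbounded, use (i). If $X_1$ is bounded, its law is not sectorial. For a loss depending on $x_1$ only, $\Psi_{\mathrm{ad}}$ equals $\Psi_{\mathrm W}$ for the law of $X_1$. Proposition 3.1 (ii) then supplies a divergent series. $\square$

### 5.4 Proof of Proposition 3.5

Let $\rho$ and $\kappa$ be the densities of $X_1$ and $Z$. We use the notation (5.5) for both.

**Step (i): an identity on the line.** Let $y\mapsto y-w(y)$ be the inverse of $x\mapsto x+T_1(x)$, and put $Y_1:=X_1+T_1$. Lemma 5.1 gives $|w(y)|\le C|\theta|\langle y\rangle$. Let $\phi(x,y)$ be $C^1$ in $y$, with $\phi$ and $\partial_y\phi$ of polynomial growth. Then
$$
\mathbb E\phi(X_1,Y_1)=\int_{\mathbb R}\Big[\phi(y,y)\rho(y)+\int_0^{w(y)}(\partial_y\phi)(y-s,y)\,\rho(y-s)\,ds\Big]dy.\tag{5.9}
$$
Indeed, write $\phi(X_1,Y_1)-\phi(X_1,X_1)$ as an integral of $\partial_y\phi$. By monotonicity, $\{X_1<y<Y_1\}=\{y-w(y)<X_1<y\}$, and likewise with reversed inequalities. Fubini's theorem gives (5.9).

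**Step (ii): the second period.** We have $\psi(\theta)=\mathbb E\phi(X_1,Y_1)$, where $\phi(x,y):=U(x,y)-\frac12(y-x)^2$ and
$$
U(x,y):=\mathbb E\max_{T_2}\big[f_\theta(y,\beta x+Z+T_2)-\tfrac12T_2^2\big].
$$
Let $x=y-s$. At the optimum, $Z':=Z+T_2-\beta s$ solves $Z'=Z+\xi(Z')$, with
$$
\xi(z):=\partial_2f_\theta(y,\beta y+z)-\beta s.
$$
By (5.5) and the envelope theorem,
$$
U(y-s,y)=\int\big(f_\theta-\tfrac12(\partial_2f_\theta)^2\big)(y,\beta y+z)\,\kappa_\xi(z)\,dz,
$$
$$
J(s,y):=(\partial_yU)(y-s,y)=\int\partial_1f_\theta(y,\beta y+z)\,\kappa_\xi(z)\,dz.
$$
Put $\lambda(y):=1$ if the $f_i$ are Lipschitz, and $\lambda(y):=\langle y\rangle$ otherwise. Then $\|\xi\|\le C(|\theta|\lambda(y)+|s|)$. For a small $\varepsilon$ independent of $y$, both integrals therefore extend holomorphically to $|\theta|\lambda(y)<\varepsilon$, $|s|<\varepsilon$. There they satisfy $|U|\le C\langle y\rangle^2$ and $|J|\le C|\theta|\lambda(y)$.

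**Step (iii): the first period.** The first-order condition is $w=J(w,y)$. Let $\varepsilon'$ be much smaller than $\varepsilon$. For $|\theta|\lambda(y)<\varepsilon'$, Rouché's theorem gives exactly one solution with $|w|<\varepsilon$. This solution is simple, hence holomorphic in $\theta$. For real $\theta$ it equals $w(y)$, because $|w(y)|\le C|\theta|\lambda(y)$ by (5.1) and Step (i).

So the bracket $I(\theta,y)$ in (5.9) extends holomorphically to $|\theta|<\varepsilon'/\lambda(y)$, with
$$
|I(\theta,y)|\le K(y):=C\langle y\rangle^2\rho^*(y).\tag{5.10}
$$
If $\lambda=1$, then $\psi=\int I(\cdot,y)\,dy$ is analytic, and Lemma 5.2 proves (i).

**Step (iv): proof of (ii).** Now $\theta=t$ is scalar, we take $\lambda(y)=\langle y\rangle$, and $K(y)\le Ce^{-cy^2}$ for a thin enough cone. Bound (5.10) also holds for all $y$ and all small real $t$, since then $|w(y)|\le C|t|\langle y\rangle$ and $\partial_yU$ has linear growth.

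The Taylor coefficients of $I(\cdot,y)$ satisfy $|I_n(y)|\le K(y)(\langle y\rangle/\varepsilon')^n$. Consequently,
$$
\Big|I(t,y)-\sum_{j<n}I_j(y)t^j\Big|\le C_n\,K(y)\,(t\langle y\rangle)^n .
$$
For $t\langle y\rangle\le\varepsilon'/2$ this follows by summing the tail. For other $y$ it follows by bounding each term separately. Integrating in $y$ shows that $\psi$ has an expansion to all orders, with
$$
|\Psi_n(f)|\le C^{n+1}\int\langle y\rangle^ne^{-cy^2}dy\le C^{n+1}\sqrt{n!}.
$$
Lemma 5.3 concludes. $\square$

### 5.5 Proof of Proposition 3.6

Write $T_2=T_1+\Delta$ with $\mathbb E[\Delta|X_1]=0$. Then $\mathbb E|T|^2=2\mathbb ET_1^2+\mathbb E\Delta^2$, so
$$
\psi(\theta)=\mathbb E\max_y\big[U(y)-(y-X_1)^2\big],\qquad U(y):=\max_{\mathbb E\Delta=0}\mathbb E\big[f_\theta(y,y+Z+\Delta)-\tfrac12\Delta^2\big].\tag{5.11}
$$

**Step (i): proof of (i).** A centred $\Delta$ is optimal exactly when $\Delta-\partial_2f_\theta(y,y+Z+\Delta)$ is constant. This constant absorbs the part of the gradient that grows with $y$. Indeed,
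$$
\xi^0(z):=\partial_2f_\theta(y,y+z)-\partial_2f_\theta(y,y)
$$
satisfies $\|\xi^0\|\le C|\theta|$ uniformly in $y$.

Consider the equation $h=\int\xi^0\,\kappa_{\xi^0-h}\,dz$. Its right-hand side is holomorphic in $(\theta,h)$ on a ball independent of $y$, and is bounded by $C|\theta|$. By Rouché's theorem, it has a unique small solution $h$, holomorphic in $\theta$ on a ball independent of $y$. By uniqueness, $h$ is real when $\theta$ is real.

Put $\xi:=\xi^0-h$. For real $\theta$, let $Z'$ solve $Z'=Z+\xi(Z')$. Then $\Delta=\xi(Z')$ is centred, hence optimal. Therefore
$$
U(y)=\int\big[f_\theta(y,y+z)-\tfrac12\xi(z)^2\big]\kappa_\xi(z)\,dz,
$$
$$
U'(y)=\int(\partial_1f_\theta+\partial_2f_\theta)(y,y+z)\,\kappa_\xi(z)\,dz .
$$
Both expressions are holomorphic in $\theta$ on a fixed ball, with $|U|\le C\langle y\rangle^2$ and $|U'|\le C|\theta|\langle y\rangle$.

The first-order condition in (5.11) is $w(y)=U'(y)/2$. So (5.9) reads
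$$
\psi(\theta)=\int_{\mathbb R}\Big[U(y)\rho(y)+\int_0^{U'(y)/2}\big(U'(y)-2s\big)\rho(y-s)\,ds\Big]dy .
$$
For small complex $\theta$, the segment of integration lies in $|s|<\delta\langle y\rangle/8$. The bracket is then holomorphic and dominated by $C\langle y\rangle^2\rho^*(y)$. Thus $\psi$ is analytic, and Lemma 5.2 proves (i).

**Step (ii): necessity for $X_1$.** For a loss depending on $x_1$ only, (5.11) gives $\Psi_{\mathrm M}(f)=\frac12\Psi_{\mathrm W}(2f)$, where $\Psi_{\mathrm W}$ refers to the law of $X_1$. If that law is not sectorial, Proposition 3.1 (ii) and Lemma 5.3 give a divergent series.

**Step (iii): necessity for $Z$.** For $f\in\mathcal F^\infty(\mathbb R)$, let $\Psi^0(f)$ be the value of $\Psi_{\mathrm M}$ at the loss $f(x_2-x_1)$. Let $\Psi_{\mathrm W}$ now refer to the law of $Z$. By (5.11) and (5.2), $\Psi^0(f)$ is the critical value of $h\mapsto\Psi_{\mathrm W}(f-h\,\mathrm{id})$.

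At $f=0$ this function equals $h^2/2$. By the implicit function theorem, $\Psi^0$ is smooth near $0$ on finite-dimensional subspaces. Its homogeneous terms $\Psi^0_n$ are polynomial expressions in the multilinear forms of $\Psi_{\mathrm W}$, so they are continuous homogeneous polynomials on $\mathcal F^\infty$.

Suppose that $\sum\Psi_n^0(f)t^n$ converges for every $f$. The argument of Step (iii) in Section 5.2 then applies to $\Psi^0$. It shows that the optimal increments $Z'=Z+\Delta$ of every finite family of losses are tame.

Since $Z$ is not constant, there are $\chi_1,\chi_2\in C_c^\infty(\mathbb R)$ with disjoint supports and $\mathbb E\chi_j(Z)>0$. Fix $j$, and take the two-parameter family of losses with $f'(z)=Az+a\chi_j(z)$. Its optimal increment satisfies
$$
(1-A)Z'=Z+a\chi_j(Z')-h,\qquad h=h(A,a):=a\,\mathbb E\chi_j(Z').
$$
By tameness, $h$ has a convergent Taylor series. Also $\partial_ah(0)>0$. Hence
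$$
(S,b):=\Big(\frac A{1-A},\ \frac{-h}{1-A}\Big)
$$
is a local change of parameters with convergent Taylor series.

Let $\phi$ vanish on a fixed neighbourhood of the support of $\chi_j$. For small parameters, $\phi(Z')=\phi(Z+SZ+b)$: either $\chi_j(Z')=0$ and the arguments agree, or both sides vanish. So the estimate defining (5.7) holds for $Z$ and these $\phi$. A fixed cut-off splits any $\phi\in\mathcal F^\infty$ into two such functions, one for each $j$, with norms at most $C\|\phi\|_k$. Hence (5.7) holds for $Z$, and $Z$ is sectorial by Step (iv) of Section 5.2.

If $Z$ is not sectorial, some series $\sum\Psi_n^0(f)t^n$ must therefore diverge. Lemma 5.3 completes the proof of (ii). $\square$
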